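# A Short Proof of Consistency for the Quantile Martingale Difference Divergence Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lee & Hilafu (2022) estimate the central quantile subspace by minimizing a sample quantile martingale difference divergence (QMDD), and their main theorem states that the minimizer is consistent. We give a short proof that treats the sample quantile and the minimizer as arguments of one fixed function and applies the continuous mapping theorem. We assume iid data, fixed and known dimensions, a continuous response, square integrable predictors, and a population minimizer that is unique up to span. Their density condition is not needed, and the convergence is almost sure. The same argument gives strong consistency of their matrix estimator for the central subspace, provided that the underlying population matrix is nonzero at almost every quantile level. An example shows that the root-$n$ rate stated for its eigenvalues can fail.

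*Key words and phrases:* Central quantile subspace, Continuous mapping theorem, Strong consistency.

## 1. Introduction

Sufficient dimension reduction (Li 1991) replaces a predictor $\mathbf X\in\mathbb R^p$ by a few linear combinations that retain its information about a response $Y\in\mathbb R$. When only the conditional $\tau$-th quantile matters, the target is the central quantile subspace (Luo et al. 2014). Lee & Hilafu (2022) estimate its orthogonal complement by minimizing a quantile version of the martingale difference divergence of Shao & Zhang (2014). Their Theorem 1, which we call the main theorem, establishes consistency in probability.

Three features complicate such a result. The objective is a double sum, it is discontinuous in an estimated quantile, and it is evaluated at a matrix chosen from the same data. Related problems are commonly handled through uniform control of the objective. Matteson & Tsay (2017) prove uniform convergence for a distance covariance criterion after smoothing the empirical distribution functions. Lee & Li (2024) begin with Lipschitz bounds for their sample and population criteria, and Ni & Huo (2024) develop uniform concentration inequalities.

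In this paper, one step handles all three features. Once the data are fixed, the sample objective is the mean of a fixed function of two resampled observations, a threshold, and a matrix. If the matrix converges, these four arguments converge jointly in distribution, and the mean converges too. Compactness then gives the theorem, for a continuous response, square integrable predictors, and a population minimizer that is unique up to span.

The ingredients are classical. Strong laws for double sums are derived from weak convergence of empirical measures in Aaronson et al. (1996). The closest arguments to ours are those of Janson (2019, Theorem 4.4) and Kroll (2020, Lemma 2) for distance covariance, which involve neither an estimated threshold nor a minimization. Passing to limit points of minimizers is standard; see Rockafellar & Wets (1998, Chapter 7). Our observation is that the threshold and the minimizer can be carried through the same limit at no extra cost.

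Section 2 recalls two textbook facts, and Section 3 states the main theorem. Section 4, which the main theorem does not need, concerns the central subspace. Section 5 concludes. Complete proofs follow in the supplementary material at the end. We number the results of Lee & Hilafu (2022) as in their accepted manuscript.

Throughout, $p$ is fixed, $Z=(\mathbf X,Y)$, and $Z'=(\mathbf X',Y')$ and $(\mathbf X_i,Y_i)_{i\ge1}$ are independent copies of $Z$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf X\in\mathcal L^2$ for $\mathbb E\|\mathbf X\|^2<\infty$, and $\Rightarrow$ for convergence in distribution. The response is called continuous if its distribution function $F_Y$ is continuous. For $\tau\in(0,1)$, the population quantile is $y_\tau=F_Y^{-1}(\tau)$ and the sample quantile is the order statistic $\widehat y_\tau=Y_{(\lceil n\tau\rceil)}$.

## 2. Review of Weak Convergence

Besides the ordinary strong law of large numbers, we use two facts about random vectors; see Billingsley (1999, Theorems 2.7, 2.8 and 3.5).

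**Fact 1.** If $W_n\Rightarrow W$ and the constants $c_n$ converge to $c$, then $(W_n,W_n',c_n)\Rightarrow(W,W',c)$, where primes denote independent copies.

**Fact 2.** Suppose that $W_n\Rightarrow W$, that the real Borel function $h$ is continuous at $W$ with probability one, and that $\sup_n\mathbb E\{h(W_n)^2\}<\infty$. Then $\mathbb Eh(W_n)\to\mathbb Eh(W)$.

Fact 1 holds because characteristic functions multiply. Fact 2 is the continuous mapping theorem, combined with the observation that truncating $h$ at $\pm K$ changes its mean by at most $\mathbb E(h^2)/K$.

## 3. Central Quantile Subspace

### 3.1 The QMDD Objective

Fix $\tau\in(0,1)$, and let $d_\tau<p$ be the dimension of the central quantile subspace. Let $\mathcal V$ be the compact set of $p\times(p-d_\tau)$ matrices $\boldsymbol\beta$ with $\boldsymbol\beta^\top\boldsymbol\beta=I_{p-d_\tau}$. For $z=(x,y)$ and $z'=(x',y')$, put

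$$
h(z,z',q,\boldsymbol\beta)=-\{\mathbf 1(y\le q)-\tau\}\{\mathbf 1(y'\le q)-\tau\}\,\|\boldsymbol\beta^\top(x-x')\|. \tag{3.1}
$$

**Definition 1** (Lee & Hilafu 2022). With $Z_i=(\mathbf X_i,Y_i)$, the population and sample objectives are

$$
G_\tau(\boldsymbol\beta)=\mathbb E\,h(Z,Z',y_\tau,\boldsymbol\beta),\qquad
\widehat G_\tau(\boldsymbol\beta)=\frac1{n^2}\sum_{i,j=1}^n h(Z_i,Z_j,\widehat y_\tau,\boldsymbol\beta).
$$

The estimator $\widehat{\mathbf B}_{0,\tau}$ is any minimizer of $\widehat G_\tau$ over $\mathcal V$.

A minimizer exists because $\widehat G_\tau$ is continuous. The estimation error is measured by

$$
\mathcal D(\mathbf H_1,\mathbf H_2)=\{p-d_\tau-\operatorname{tr}(\mathbf H_1\mathbf H_1^\top\mathbf H_2\mathbf H_2^\top)\}^{1/2},
$$

a continuous function on $\mathcal V\times\mathcal V$ that vanishes exactly when the two column spaces agree.

### 3.2 Consistency of the Estimator

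**Condition 1.** The matrix $\mathbf B_{0,\tau}\in\mathcal V$ minimizes $G_\tau$ over $\mathcal V$, and every minimizer $\boldsymbol\beta$ satisfies $\mathcal D(\boldsymbol\beta,\mathbf B_{0,\tau})=0$.

This is condition (C2) of Lee & Hilafu (2022), where $\mathbf B_{0,\tau}$ spans the orthogonal complement of the central quantile subspace. They make two further assumptions. One is independence of the projections of $\mathbf X$ onto that subspace and its complement, which they use to motivate the objective. The other is their (C1), which requires a positive continuous density for $Y$ near $y_\tau$. Given (C2), we need neither.

**Theorem 1.** *Let $d_\tau$ be known, $Y$ be continuous, and $\mathbf X\in\mathcal L^2$. If Condition 1 holds, then $\mathcal D(\widehat{\mathbf B}_{0,\tau},\mathbf B_{0,\tau})\to0$ almost surely as $n\to\infty$.*

Since almost sure convergence implies convergence in probability, this contains Theorem 1 of Lee & Hilafu (2022). The proof also covers any other convention for $\widehat y_\tau$ under which the indicators select the $k_n$ smallest responses with $k_n/n\to\tau$.

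**Remark 1.** A proof by uniform convergence would bound the effect of replacing $\widehat y_\tau$ by $y_\tau$, apply a law of large numbers for U-statistics, and establish equicontinuity in $\boldsymbol\beta$. None of these steps occurs in our proof, and the only bound needed on the kernel is $|h|\le\|x\|+\|x'\|$. We did not have access to the supplement of Lee & Hilafu (2022), so this comparison is with the general approach described in Section 1. We use no result from their paper.

## 4. Central Subspace

For the central subspace, Lee & Hilafu (2022) use the quantile martingale difference divergence matrix

$$
M(\tau)=-\mathbb E\big[(\mathbf X-\mathbb E\mathbf X)(\mathbf X'-\mathbb E\mathbf X)^\top|\mathbf 1(Y\le y_\tau)-\mathbf 1(Y'\le y_\tau)|\big].
$$

As they note, it is a multiple of an outer product. Indeed, $|a-b|=a+b-2ab$ for $a,b\in\{0,1\}$, so $M(\tau)=2m(\tau)m(\tau)^\top$ and its sample version is $2\widehat m(\tau)\widehat m(\tau)^\top$, where

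$$
m(\tau)=\mathbb E\{(\mathbf X-\mathbb E\mathbf X)\mathbf 1(Y\le y_\tau)\},\qquad
\widehat m(\tau)=\frac1n\sum_{i=1}^n(\mathbf X_i-\overline{\mathbf X})\mathbf 1(Y_i\le\widehat y_\tau).
$$

**Definition 2** (Lee & Hilafu 2022). Let $\Gamma(\tau)$ and $\widehat\Gamma(\tau)$ be the orthogonal projections onto the lines through $m(\tau)$ and $\widehat m(\tau)$, taking an arbitrary line for a zero vector. Set

$$
\Gamma=\int_0^1\Gamma(\tau)\,d\tau,\qquad \widehat\Gamma=\frac1n\sum_{i=1}^{n-1}\widehat\Gamma(i/n),
$$

with eigenvalues $\nu_1\ge\dots\ge\nu_p$ and $\widehat\nu_1\ge\dots\ge\widehat\nu_p$.

**Proposition 1.** *Let $Y$ be continuous, $\mathbf X\in\mathcal L^2$, and $m(\tau)\ne0$ for almost every $\tau$. Then $\widehat\Gamma\to\Gamma$ almost surely. Hence the eigenvalues converge almost surely, and so do the unit eigenvectors, up to sign, that correspond to simple eigenvalues of $\Gamma$.*

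Let $d$ be the dimension of the central subspace. Theorem 3 of Lee & Hilafu (2022) includes the assertion that $\widehat\nu_j-\nu_j=O_p(n^{-1/2})$ for $j\le d$. Its hypotheses are that $\mathbf X\in\mathcal L^2$, that $\nu_1>\dots>\nu_d>0=\nu_{d+1}=\dots=\nu_p$, and that $\Gamma(\tau)$ is absolutely continuous. These hypotheses do not guarantee any polynomial rate, because $m(\tau)$ may be too small near the endpoints for its direction to be estimated.

**Proposition 2.** *Fix an integer $k\ge2$ and let $g(t)=t^k(1-t)^k/k$. Let $Y\sim U(0,1)$ and $\xi\sim N(0,1)$ be independent, and set $\mathbf X=(g'(Y),\xi)^\top$. Then $d=1$ and $\Gamma(\tau)=\operatorname{diag}(1,0)$ for all $\tau\in(0,1)$, so the hypotheses above hold. However, for some $c>0$ and all large $n$,*

$$
P\big(\nu_1-\widehat\nu_1\ge c\,n^{-1/(2k-1)}\big)\ge c .
$$

*In particular, $\widehat\nu_1-\nu_1$ is not $O_p(n^{-1/2})$.*

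## 5. Conclusion

For a continuous response and square integrable predictors, uniqueness of the population minimizer up to span suffices for strong consistency of the QMDD estimator. The proof is qualitative and keeps $p$ fixed. Rates are a separate question, and for the eigenvalues of $\widehat\Gamma$ Proposition 2 shows that they require further assumptions. A natural next step is to determine which lower bounds on $\|m(\tau)\|$ restore the root-$n$ rate.

## Supplementary Material

### S1. Proof of Theorem 1

*Step 1: fix the data.* Since $F_Y$ is continuous, $U=F_Y(Y)$ is uniform, $F_Y^{-1}$ is strictly increasing, and $Y=F_Y^{-1}(U)$ almost surely. Replacing the responses by their images under $F_Y$ therefore changes none of the indicators. So we may assume that $Y\sim U(0,1)$ and $y_\tau=\tau$.

By the strong law, with probability one the empirical distribution function of $Z_1,\dots,Z_n$ converges to the distribution function of $Z$ at all rational points, and $C=\sup_n n^{-1}\sum_{i\le n}\|\mathbf X_i\|^2$ is finite. Fix such a data sequence. Let $Z_n^*$ and $Z_n^{**}$ be independent uniform draws from $Z_1,\dots,Z_n$, and let $\mathbb E^*$ denote expectation over these draws. Then $Z_n^*\Rightarrow Z$. In particular, for small $\epsilon>0$ the fraction of responses below $\tau\pm\epsilon$ tends to $\tau\pm\epsilon$, so $\widehat y_\tau\to\tau$.

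*Step 2: pass to the limit.* Suppose that $\boldsymbol\beta_n\to\boldsymbol\beta$ in $\mathcal V$, possibly along a subsequence. As the data are fixed, $\widehat y_\tau$ and $\boldsymbol\beta_n$ are constants, even if $\boldsymbol\beta_n$ was chosen from the data. Fact 1 gives

$$
(Z_n^*,Z_n^{**},\widehat y_\tau,\boldsymbol\beta_n)\Rightarrow(Z,Z',\tau,\boldsymbol\beta).
$$

The function $h$ in (3.1) is continuous wherever $y\ne q$ and $y'\ne q$, which holds for the limit with probability one. Also $|h|\le\|x\|+\|x'\|$, so its second moments under $\mathbb E^*$ are at most $4C$. By Fact 2,

$$
\widehat G_\tau(\boldsymbol\beta_n)=\mathbb E^*h(Z_n^*,Z_n^{**},\widehat y_\tau,\boldsymbol\beta_n)\longrightarrow\mathbb E\,h(Z,Z',\tau,\boldsymbol\beta)=G_\tau(\boldsymbol\beta). \tag{S.1}
$$

*Step 3: identify the limit points.* Suppose that $\widehat{\mathbf B}_{0,\tau}\to\boldsymbol\beta$ along a subsequence. Applying (S.1) twice along that subsequence,

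$$
G_\tau(\boldsymbol\beta)=\lim\widehat G_\tau(\widehat{\mathbf B}_{0,\tau})\le\lim\widehat G_\tau(\mathbf B_{0,\tau})=G_\tau(\mathbf B_{0,\tau}).
$$

Thus $\mathcal D(\boldsymbol\beta,\mathbf B_{0,\tau})=0$ by Condition 1. Since $\mathcal V$ is compact and $\mathcal D$ is continuous, $\mathcal D(\widehat{\mathbf B}_{0,\tau},\mathbf B_{0,\tau})\to0$. $\square$

### S2. Proof of Proposition 1

Fix the data as in Step 1, noting that the exceptional null set does not depend on $\tau$. Apply Step 2 with each coordinate of $(x-x')\mathbf 1(y\le q)$ in place of $h$. This gives $\widehat m(\tau)\to m(\tau)$ for every $\tau\in(0,1)$, and hence $\widehat\Gamma(\tau)\to\Gamma(\tau)$ whenever $m(\tau)\ne0$. Since $\widehat y_\tau$ is constant on each interval $((i-1)/n,i/n]$, we have $\widehat\Gamma=\int_0^{1-1/n}\widehat\Gamma(\tau)\,d\tau$, which tends to $\Gamma$ by bounded convergence. The remaining claims follow from continuity of the eigenvalues and simple eigenprojections of symmetric matrices. $\square$

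### S3. Proof of Proposition 2

*The hypotheses.* Let $e_1,e_2$ be the coordinate vectors. We have $|g'(t)|\le t^{k-1}\le1$ on $[0,1]$, so $\mathbf X\in\mathcal L^2$. Also $\mathbb E\mathbf X=0$ and $m(\tau)=g(\tau)e_1\ne0$. Hence $\Gamma(\tau)=\Gamma=e_1e_1^\top$, $\nu_1=1$, and $\nu_2=0$.

Clearly $Y$ is independent of $\mathbf X$ given $e_1^\top\mathbf X$. If the same held given $b^\top\mathbf X$, then $g'(Y)$, being a function of $Y$ and also of $\mathbf X$, would be determined by $b^\top\mathbf X$. This is false for $b=0$. It is also false when $b_2\ne0$, because $\xi$ is independent of $Y$ and has an everywhere positive density. So the central subspace is $\operatorname{span}(e_1)$ and $d=1$.

*The directions at low quantiles.* Let $N=\lfloor n^{(2k-2)/(2k-1)}\rfloor$, with $n$ so large that $N\le n/2$. For $i\le N$, write $n\widehat m(i/n)=(S_i,T_i)^\top$. Then $|S_i|\le iY_{(i)}^{k-1}+i|e_1^\top\overline{\mathbf X}|$, where

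$$
\mathbb E\,Y_{(i)}^{k-1}=\prod_{j=0}^{k-2}\frac{i+j}{n+1+j}\le\Big(\frac{ki}{n}\Big)^{k-1},\qquad \mathbb E|e_1^\top\overline{\mathbf X}|\le n^{-1/2}.
$$

Since $i^{k-1/2}\le n^{k-1}$, it follows that $\mathbb E|S_i|\le K\sqrt i$ with $K=k^{k-1}+1$. By Markov's inequality, $P(|S_i|\le2K\sqrt i)\ge1/2$.

Given the responses, $S_i$ is constant and $T_i$ is centered normal with variance $i(1-i/n)\ge i/2$. So $T_i^2\ge i/2$ with conditional probability at least $P(|\xi|\ge1)>1/4$. Therefore, with probability at least $1/8$,

$$
e_2^\top\widehat\Gamma(i/n)e_2=\frac{T_i^2}{S_i^2+T_i^2}\ge\frac1{8K^2+1}.
$$

The average $A_n=N^{-1}\sum_{i\le N}e_2^\top\widehat\Gamma(i/n)e_2$ thus has mean at least $a=1/\{8(8K^2+1)\}$. As $0\le A_n\le1$, we obtain $P(A_n\ge a/2)\ge a/2$.

*The eigenvalue.* Let $v_n$ be a unit eigenvector of $\widehat\Gamma$ for $\widehat\nu_2$, and let $\delta_n$ be the spectral norm of $v_nv_n^\top-e_2e_2^\top$. By Proposition 1, $\delta_n\to0$ almost surely. Since $\widehat\nu_1+\widehat\nu_2=1-1/n$ and each $\widehat\Gamma(i/n)$ is a projection of rank one,

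$$
\nu_1-\widehat\nu_1\ge\widehat\nu_2\ge\frac1n\sum_{i\le N}v_n^\top\widehat\Gamma(i/n)v_n\ge\frac Nn(A_n-\delta_n).
$$

For large $n$, the right side is at least $aN/(4n)$ with probability at least $a/4$. The claim follows because $N/n\sim n^{-1/(2k-1)}$. $\square$

## References

Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T. & Weiss, B. (1996), 'Strong laws for L- and U-statistics', *Transactions of the American Mathematical Society* **348**, 2845–2866.

Billingsley, P. (1999), *Convergence of Probability Measures*, 2nd edn, Wiley: New York.

Janson, S. (2019), 'On distance covariance in metric and Hilbert spaces', arXiv:1910.13358.

Kroll, M. (2020), 'Asymptotic behaviour of the empirical distance covariance for dependent data', arXiv:2007.08936.

Lee, C. E. & Hilafu, H. (2022), 'Quantile martingale difference divergence for dimension reduction', *Statistica Sinica* **32**, 65–87. Accepted manuscript SS-2020-0006.

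Lee, C. E. & Li, Z. (2024), 'Mean independent component analysis for multivariate time series', *Statistica Sinica*, preprint SS-2024-0181 and supplement.

Li, K.-C. (1991), 'Sliced inverse regression for dimension reduction', *Journal of the American Statistical Association* **86**, 316–342.

Luo, W., Li, B. & Yin, X. (2014), 'On efficient dimension reduction with respect to a statistical functional of interest', *The Annals of Statistics* **42**, 382–412.

Matteson, D. S. & Tsay, R. S. (2017), 'Independent component analysis via distance covariance', *Journal of the American Statistical Association* **112**, 623–637. arXiv:1306.4911.

Ni, Y. & Huo, X. (2024), 'A uniform concentration inequality for kernel-based two-sample statistics', arXiv:2405.14051.

Rockafellar, R. T. & Wets, R. J.-B. (1998), *Variational Analysis*, Springer: Berlin.

Shao, X. & Zhang, J. (2014), 'Martingale difference correlation and its use in high-dimensional variable screening', *Journal of the American Statistical Association* **109**, 1302–1318.
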